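\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}[proposition]{Definition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\Rat}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\title{How Many Ridge Solves Does $m$-Power Regularized Least Squares Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Raising the kernel norm to a power $m<1$ in regularized least squares can remove the need to tune the regularization parameter $\lambda$. The resulting problem reduces to a scalar search among ridge regression solutions, but the necessary length of this search has not been determined. Here we study it in the model where the $n\times n$ Gram matrix is accessed only through exact ridge solves and matrix--vector products. Let $0<m<1$, $n\ge 4N+6$, and suppose that a minimizer has norm at most $R$. We prove that the least worst-case objective error of a deterministic algorithm making $N$ queries is
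$$\lambda R^m\exp\Big(-2\pi\sqrt{mN/(2-m)}\Big),$$
up to constants depending only on $m$. For sufficiently large $n$, randomization improves the expected error by at most a polynomial factor in $N$. We also obtain the asymptotically exact deterministic query count when the kernel and the labels are bounded. For $m\ge1$ the error decreases doubly exponentially in $N$, so the cost of the problem changes abruptly at $m=1$.
\end{abstract}

\section{Introduction}

Kernel ridge regression (KRR) penalizes the squared norm in a reproducing kernel Hilbert space (RKHS), and is usually run for many values of its parameter. Other powers of the norm may avoid this repetition. Mendelson and Neeman \cite{MN} and Steinwart, Hush and Scovel \cite{SHS} studied the penalty $\lambda\|f\|_\h^m$. For eigenvalues decaying like $i^{-1/p}$, their results single out $m=2p/(1+p)<1$ and $\lambda\approx n^{-1/(1+p)}$, a choice that does not involve the smoothness of the target.

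Audiffren and Kadri \cite{AK} turned this into an algorithm, $m$-power regularized least squares regression ($m$-RLSR). They reduce the problem to minimizing a function $\Gamma(c)$, where $c$ is a ridge parameter and one evaluation of $\Gamma$ is one KRR fit. They argue that the method is about as cheap as KRR and saves the cost of cross-validation. If the Gram matrix can be diagonalized, all values of $c$ are indeed handled together in $O(n^3)$ operations. At larger scales one typically has only a solver for one ridge system at a time. We ask how far the algorithm can be improved in this setting.

The closest lower bounds that we know concern gradient queries and convex penalties: Carmon and Duchi \cite{CD} treat cubic regularization, and Berg Thomsen and Doikov \cite{TD} treat all $m>2$. On the algorithmic side, Al Daas and Gould \cite{AG} exploit the fact that the ridge path lies close to a subspace of low dimension. That fact does not say whether the whole path must be explored to find one minimizer, and for convex penalties it need not be \cite{Ye}. We know of no earlier query lower bound for $m<1$.

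Our contributions, all for a fixed $m\in(0,1)$ and in the model of Definition~\ref{def:model}, are the following:
\begin{itemize}
\item we determine the optimal deterministic error after $N$ queries up to a constant factor, for $n\ge4N+6$ and a known bound on the norm of a minimizer. It is attained by $N$ KRR fits chosen in advance (Theorems \ref{th:up}(a) and \ref{th:low}(a));
\item for bounded kernels and labels, we show that an error of $\eps$ times the optimal penalty takes $(1+o(1))\log(1/\lambda)\log(1/\eps)/(\pi^2m)$ deterministic queries. This holds as $\lambda,\eps\to0$, with $\log\log(1/\eps)=o(\log(1/\lambda))$ and $n$ at least five times this count (Theorems \ref{th:up}(b) and \ref{th:low}(b));
\item for sufficiently large $n$, we extend the first lower bound to the expected error of randomized algorithms, losing a polynomial factor in $N$ (Theorem~\ref{th:rand}).
\end{itemize}

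For the parameter-free choice above, the second count is asymptotic to $\log n\,\log(1/\eps)/(2\pi^2p)$. However slowly $\eps$ decreases, this exceeds the $O(\log n)$ fits needed to validate KRR on a dyadic grid in $[n^{-2},1]$. In the worst case, then, computing the parameter-free estimator saves no solves.

Several of our tools are classical. Blaschke products describe the error of rational Krylov methods \cite{BR} and of sampling formulas for analytic functions \cite{Sug}, and we use the estimates of Newman \cite{New} and Ganelius \cite{Gan} for them. The exponent that we obtain is that of best rational approximation to $x^p$ \cite{Sta}. Our resisting oracle follows Nemirovsky \cite{Nem}. Our simulation of randomized algorithms adapts to shifted solves the block Krylov reduction of Chewi et al.\ \cite{Che}; see also \cite{DEM}. The main new ingredient is a data set whose fit cancels the concave penalty over a long range of $c$, so that a minimum can be hidden between any given queries.

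\section{Problem Overview}

\textbf{Notation.} Except in the Appendix, $0<m<1$ and
$$p=\frac{m}{2-m}\in(0,1).$$
The letter $C$ denotes positive constants that depend only on $m$. We equip $\R^n$ with $\langle u,v\rangle=\frac1n\sum_iu_iv_i$. Let $Y$ be the label vector, $K$ the Gram matrix, and $A=K/n$. Any positive semidefinite $K$ is allowed, since it is a Gram matrix of the linear kernel. For $f=\frac1n\sum_i\alpha_ik(\cdot,x_i)$ we have $\|f\|_\h^2=\langle\alpha,A\alpha\rangle$, and the $m$-RLSR objective is
$$J(f)=\|Y-A\alpha\|^2+\lambda\|f\|_\h^m .$$
We write $f_*$ for a global minimizer and call $J(f)-J(f_*)$ the \emph{error} of $f$. The KRR solution $f_c$ has coefficients $\alpha_c=(A+cI)^{-1}Y$.

The spectral measure $\nu$ of $(A,Y)$ is defined by $\int g\,d\nu=\langle Y,g(A)Y\rangle$. For any finite signed measure $\nu$ on $[0,\infty)$, put
$$S_\nu(c)=\int\frac{\mu}{\mu+c}\,d\nu(\mu).$$
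For $a>0$ let $\beta_a(z)=(z-a)/(z+a)$. A \emph{Blaschke product} will mean a finite product of such factors. It has modulus one on the imaginary axis and at most one in the right half-plane.

\smallskip
\textbf{Access to the kernel.}
\begin{definition}\label{def:model}
An algorithm is given $n,m,\lambda,Y$ and the parameters of the class of instances. A query is a pair $(c,v)\in(0,\infty]\times\R^n$. The answer is $(A+cI)^{-1}v$ if $c<\infty$, and $Av$ if $c=\infty$. Queries may be adaptive, arithmetic is exact, and all other computation is free. The output is any $\alpha\in\R^n$.
\end{definition}
An evaluation of $\Gamma$, or of the fixed-point map used in \cite{AK}, is one query. Each derivative takes a bounded number of further queries.

\smallskip
\textbf{Scaling.} The substitution
\begin{equation}\label{eq:scale}
(A,Y,\lambda)\mapsto(sA,\ aY,\ a^{2-m}s^{m/2}\lambda)
\end{equation}
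multiplies objective values by $a^2$, RKHS norms by $as^{-1/2}$ and ridge parameters by $s$. We may therefore normalize $\lambda=2/m$, and also take a given norm bound to be $R=1$.

\smallskip
\textbf{Reduction to one variable.} We use the following variant of the reduction in \cite{AK}.
\begin{lemma}\label{lem:red}
Let $\lambda=2/m$. Then
$$\min J=\|Y\|^2-\sup_{c>0}\big\{S_\nu(c)-c^{-p}/p\big\}.$$
A nonzero minimizer equals $f_{c_*}$, where $c_*=\|f_*\|_\h^{m-2}$. This $c_*$ attains the supremum, and $c_*^{-p}=\|f_*\|_\h^m$.
\end{lemma}
\begin{proof}
For $w\ge0$,
\begin{equation}\label{eq:var}
\tfrac2m w^m=\inf_{c>0}\{cw^2+c^{-p}/p\},
\end{equation}
and for $w>0$ the infimum is attained at $c=w^{m-2}$. The ridge objective $\|Y-A\alpha\|^2+c\|f\|_\h^2$ has the unique minimizer $f_c$ and minimum $\|Y\|^2-S_\nu(c)$. Exchange the two infima.
\end{proof}
For general $\lambda$, scaling gives $c_*=\frac m2\lambda\|f_*\|_\h^{m-2}$.

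\section{An Optimal Algorithm}

\begin{center}
\begin{tabular}{l}
\hline
\textbf{Algorithm 1}\quad $m$-RLSR from $N$ parallel KRR fits\\
\hline
\textbf{Input:} distinct shifts $c_1,\dots,c_N>0$\\
\quad 1. \textbf{Fits:} compute $\alpha_{c_j}=(A+c_jI)^{-1}Y$ for all $j$\\
\quad 2. \textbf{Solution:} minimize $J$ over the span of $f_{c_1},\dots,f_{c_N}$\\
\hline
\end{tabular}
\end{center}
Step 2 is a problem in $N$ variables. It needs no query, because $A\alpha_{c_j}=Y-c_j\alpha_{c_j}$.

\begin{theorem}\label{th:up}
Let $0<m<1$.

(a) For every $N\ge1$ and $\lambda,R>0$ there are $N$ shifts with which Algorithm 1 has error at most $C\lambda R^me^{-2\pi\sqrt{pN}}$ whenever some minimizer has norm at most $R$.

(b) Let $\lambda,\eps\to0$ and put
$$N_0=\frac{\log(1/\lambda)\log(1/\eps)}{\pi^2m}.$$
There are $(1+o(1))N_0$ shifts with which Algorithm 1 has error at most $\eps\lambda\|f_*\|_\h^m$ whenever $K_{ii}\le1$ and $|y_i|\le1$ for all $i$.
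\end{theorem}

Both parts rest on one estimate.

\begin{lemma}\label{lem:gal}
Let $B=\prod_j\beta_{\sqrt{c_j}}$. If $f_*\ne0$ and $|B(\sqrt{c_*})|\le1/2$, the error of Algorithm 1 is at most $128\,m\,B(\sqrt{c_*})^2\lambda\|f_*\|_\h^m$.
\end{lemma}
\begin{proof}
Normalize $\lambda=2/m$. Write $c=c_*$, $s=\sqrt c$ and $u=|B(s)|$. If $u=0$ the span contains $f_*$, so assume $u>0$. The function
$$F(z)=\frac{B(z)-B(s)}{s-z}+\frac{B(-z)-B(s)}{s+z}$$
is even and rational, vanishes at infinity, and has at most simple poles, located at $\pm\sqrt{c_j}$. Hence $\rho(\mu)=F(i\sqrt\mu)/F(s)$ will be a linear combination of the functions $1/(\mu+c_j)$ with $\rho(-c)=1$, once we know that $F(s)\neq0$.

We have $B(-s)=1/B(s)$, and the Schwarz--Pick lemma gives $|B'(s)|\le(1-u^2)/(2s)$. Thus
$$|F(s)|\ge\frac{1-u^2}{2s}\Big(\frac1u-1\Big)\ge\frac{3}{16su}.$$
For $\mu\ge0$ we have $|F(i\sqrt\mu)|\le3/\sqrt{\mu+c}$, and so $\rho(\mu)^2\le256u^2c/(\mu+c)$.

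The function $r=(1-\rho)/(\mu+c)$ is also a combination of the $1/(\mu+c_j)$, so $\alpha=r(A)Y$ is admissible in Step 2. By \eqref{eq:var}, its error is at most its excess ridge objective at $c$, which is
$$\int\frac{\mu\,\rho(\mu)^2}{\mu+c}\,d\nu\le256u^2c\,\|f_c\|_\h^2=256u^2\|f_*\|_\h^m.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:up}]
The algorithm is exact if $0$ is a minimizer, so let $f_*\neq0$.

(a) Normalize $\lambda=2/m$ and $R=1$, so that $c_*\ge1$. Ganelius' theorem (\cite{Gan}; see \cite[Theorems 2.6 and 4.2]{TOS}) provides $a_1,\dots,a_{N-1}\in(0,1]$ with
$$\max_{0\le x\le1}x^p\prod_j|\beta_{a_j}(x)|\le\delta:=Ce^{-\pi\sqrt{p(N-1)}}.$$
Take $c_j=a_j^{-2}$ for $j<N$, and $c_N=(2\delta)^{-2/p}$. After increasing $C$ and slightly moving the $a_j$, these shifts are distinct. Put $x=c_*^{-1/2}$ and note that $|\beta_{1/a}(1/x)|=|\beta_a(x)|$.

If $c_*<c_N$, then $x^p>2\delta$ and $|B(\sqrt{c_*})|\le\delta x^{-p}<1/2$. Lemma~\ref{lem:gal} bounds the error by $256\delta^2$. If $c_*\ge c_N$, then $S_\nu(c_N)\ge S_\nu(c_*)$. By \eqref{eq:var} and Lemma~\ref{lem:red}, $f_{c_N}$ has error at most $c_N^{-p}/p=4\delta^2/p$.

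(b) Since $\lambda\|f_*\|_\h^m\le J(0)\le1$, we have $c_*\ge\frac m2\lambda^{2/m}$. The second derivative of $t\mapsto J(tf_*)$ at $t=1$ is nonnegative, and $A\preceq I$. Therefore $m(1-m)\lambda\|f_*\|_\h^m\le2\|f_*\|_\h^2$, that is, $c_*\le1/(1-m)$. So $\log\sqrt{c_*}$ lies in a known interval of length $\frac1m\log(1/\lambda)+O(1)$.

Enlarge this interval by $W=\sqrt{\log(1/\lambda)}$ on each side, and place the points $\log\sqrt{c_j}$ in it with spacing $h$. We have $-\log|\beta_{e^u}(e^t)|=\psi(|t-u|)$, where $\psi(u)=\log\coth(u/2)$ is decreasing and
\begin{equation}\label{eq:psi}
\int_0^\infty\psi(u)\,du=\pi^2/4 .
\end{equation}
Comparing sums with integrals on both sides of $\log\sqrt{c_*}$ gives, as $h\to0$,
$$-\log B(\sqrt{c_*})^2\ge\frac4h\int_h^W\psi=(1-o(1))\frac{\pi^2}{h}.$$
By Lemma~\ref{lem:gal}, a spacing $h=(1-o(1))\pi^2/\log(1/\eps)$ suffices. It uses $(1+o(1))N_0$ shifts.
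\end{proof}

\section{Lower Bound Analysis}

Neither adaptivity nor other right-hand sides can improve on Theorem~\ref{th:up}.

\begin{theorem}\label{th:low}
Let $0<m<1$.

(a) Let $N\ge1$, $n\ge4N+6$ and $\lambda,R>0$. For every deterministic algorithm making $N$ queries, there is an instance whose minimizers have norm at most $R$ and on which the error is at least $C^{-1}\lambda R^me^{-2\pi\sqrt{pN}}$.

(b) Let $\lambda,\eps\to0$ with $\log\log(1/\eps)=o(\log(1/\lambda))$, and let $n\ge5N_0$. Suppose that, on every instance with $K_{ii}\le1$ and $y_i=1$ for all $i$, a deterministic algorithm has error at most $\eps\lambda\|f_*\|_\h^m$ for some minimizer $f_*$. Then it makes at least $(1-o(1))N_0$ queries in the worst case.
\end{theorem}

The proof needs four lemmas. We normalize $\lambda=2/m$, fix $\ell>0$ and an integer $q\ge1$, and put
$$b=64e^{2\ell},\qquad I_\ell=[e^{-\ell}/4,\,1/4],\qquad \kappa=\frac{\sin\pi p}{\pi p}.$$
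The assumption $m<1$ enters through $\kappa>0$. The first lemma gives a measure for which the function in Lemma~\ref{lem:red} is almost constant.

\begin{lemma}\label{lem:flat}
There is a positive measure $\nu_0$ on $[1/(Cq^2),Cq^2b]$, of mass at most $Cq^{2p}$ and with density $\kappa\mu^{-1-p}$ on $[1,b]$, such that $S_{\nu_0}(c)\le c^{-p}/p$ for all $c>0$ and
$$S_{\nu_0}(c)\ge c^{-p}/p-C9^{-q}c^{-p}\qquad(1\le c\le b).$$
\end{lemma}
\begin{proof}
Split the identity $c^{-p}/p=\kappa\int_0^\infty\mu^{-p}(\mu+c)^{-1}d\mu$ at $1$ and $b$. The outer parts are
$$\frac\kappa c\int_0^1\frac{s^{-p}\,ds}{1+s/c}\qquad\text{and}\qquad\kappa b^{-p}\int_0^1\frac{s^{p-1}\,ds}{1+cs/b}.$$
Replace each by its $q$-point Gauss rule, for the weights $s^{-p}$ and $s^{p-1}$ respectively. A node $s$ contributes a positive multiple of $\mu/(\mu+c)$, with $\mu=s$ in the first case and $\mu=b/s$ in the second. These atoms and the middle part define $\nu_0$.

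For $u>0$ the even derivatives of $1/(1+us)$ are positive, so both rules underestimate. For $u\le1$, the Taylor polynomial of degree $2q-1$ at $s=1/2$ has error at most $\frac32 9^{-q}$ on $[0,1]$. This proves both inequalities.

The nodes are zeros of Jacobi polynomials, and the smallest is at least $1/(Cq^2)$ \cite[Theorem 8.1.2]{Sze}. This gives the support. If $\mu_0$ is its smallest point, the mass is at most $2S_{\nu_0}(\mu_0)\le Cq^{2p}$.
\end{proof}

The function
$$\zeta(c)=\sqrt{\frac{1+c/b}{1+c}}$$
maps the Riemann sphere minus $[-b,-1]$ conformally onto the right half-plane. On $[0,\infty]$ it decreases from $1$ to $b^{-1/2}$. Using $\zeta(c)^2\ge1/(1+c)$ and $\zeta(b)<2b^{-1/2}$, we obtain for $x\in I_\ell$ and $c>0$
\begin{equation}\label{eq:zeta}
\zeta^{-1}(x)\in[1,b],\qquad\qquad \zeta(c)\le2x\ \Longrightarrow\ 1/c\le6x^2<1 .
\end{equation}

\begin{lemma}\label{lem:pert}
Let $B$ be a Blaschke product vanishing at $1$ and $b^{-1/2}$. There is a function $\phi$, zero outside $(1,b)$ and with $|\phi|<1$, such that $\tau=\phi\,\nu_0$ has total mass zero and
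$$S_\tau(c)=\pi\kappa\Big(\frac{\zeta(c)}{1+\zeta(c)}\Big)^{2p}B(\zeta(c)).$$
\end{lemma}
\begin{proof}
Call the right side $H(c)$. It is bounded and holomorphic off $[-b,-1]$, real for $c>0$, and zero at infinity. Cauchy's formula gives
$$H(c)=\int_1^b\frac{g(\mu)}{\mu+c}\,d\mu,\qquad g(\mu)=-\frac1\pi\operatorname{Im}H(-\mu+i0).$$
At $c=-\mu$ with $1<\mu<b$, the value $\zeta$ is imaginary and $|\zeta|^2<1/(\mu-1)$. Hence $|B(\zeta)|=1$ and $|\zeta/(1+\zeta)|^2<1/\mu$, so $|g(\mu)|<\kappa\mu^{-p}$. Take $\phi=\mu^pg/\kappa$. The mass of $\tau$ is $H(0)=0$.
\end{proof}

\begin{lemma}[Newman's averaging argument]\label{lem:newman}
A Blaschke product $B$ with at most $2M$ zeros satisfies
$$\max_{I_\ell}|B|\ge e^{-\pi^2M/\ell},\qquad\max_{x\in I_\ell}x^{2p}|B(x)|\ge16^{-p}e^{-p\ell-\pi^2M/\ell}.$$
\end{lemma}
\begin{proof}
Average the logarithms over $I_\ell$ with respect to $dx/(\ell x)$. By \eqref{eq:psi}, each zero contributes at least $-\pi^2/(2\ell)$.
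\end{proof}

Given $c_1,c_2,\ldots\in(0,\infty]$, let $Q_t(\mu)$ be the product of $\mu+c_j$ over the finite $c_j$ with $j\le t$, and let
$$\Rat_t=\{P/Q_t:\ \deg P\le t\},\qquad\Rat_t^2=\{P/Q_t^2:\ \deg P\le2t\}.$$
The spaces $\Rat_t$ are nested, and $\Rat_t^2$ contains all products of two elements of $\Rat_t$. For $r\in\Rat_{t-1}$, the space $\Rat_t$ contains $r/(\mu+c_t)$ if $c_t<\infty$, and $\mu r$ if $c_t=\infty$.

\begin{lemma}\label{lem:oracle}
Let $n\ge4N+6$ and $Y=\nu_0(\R)^{1/2}(1,\dots,1)$. Fix a deterministic algorithm making $N$ queries. There are $c_1,\dots,c_{N+1}$ with the following property. Let $\nu$ be a positive measure with infinite support in $[0,L]$ that agrees with $\nu_0$ on $\Rat_{N+1}^2$, and let $c_\circ>0$. Then there is an instance $(A,Y)$, with spectral measure $\hat\nu$, such that:

(i) $S_{\hat\nu}\le S_\nu$, with equality at $c_\circ$;

(ii) $K_{ii}\le2(N+3)L$ for all $i$;

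(iii) the output of the algorithm has objective value at least $\|Y\|^2$.
\end{lemma}
\begin{proof}
Treat the output $\alpha$ as a last query $(\infty,\alpha)$. We build an isometry $U$ from $\Rat_t\subset L_2(\nu_0)$ into $\R^n$, starting with $U1=Y$ and $e_0=(1,\dots,1)$. On the query $(c_t,v)$, write $v=Ur+z_t$ with $r\in\Rat_{t-1}$ and $z_t\perp U\Rat_{t-1}$. Extend $U$ by sending a unit vector of $\Rat_t\ominus\Rat_{t-1}$ to a unit vector $e_t$ orthogonal to $U\Rat_{t-1}$ and to $z_1,\dots,z_t$. Answer
$$U\big(r/(\mu+c_t)\big)+z_t/c_t\quad\text{if }c_t<\infty,\qquad U(\mu r)\quad\text{if }c_t=\infty .$$

Now let $\nu$ and $c_\circ$ be given. The map $U$ is also an isometry for $L_2(\nu)$. Put $c_{N+2}=c_\circ$ and extend $U$ once more, now using $L_2(\nu)$, with $e_{N+2}$ orthogonal to all previous $e_t$ and $z_t$.

Each $e_t$ must lie in a subspace of codimension at most $2N+3\le n/2$. An extreme point of the intersection of this subspace with $[-1,1]^n$ has at least $n/2$ coordinates equal to $\pm1$. After normalizing it, we may assume that all coordinates of $e_t$ have modulus at most $\sqrt2$.

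Let $V=\{r\in\Rat_{N+2}:\mu r\in\Rat_{N+2}\}$, and let $\Pi$ be the orthogonal projection of $L_2(\nu)$ onto $\mu^{1/2}V$. The operator $T=\mu^{1/2}\Pi\mu^{1/2}$ satisfies $0\preceq T\preceq\mu$, has range in $\Rat_{N+2}$, and acts on $V$ as multiplication by $\mu$. Set $A=UTU^*$. Then $Az_t=0$ and $AUr=U(\mu r)$ for $r\in V$, so every answer given above is correct for $A$.

We have $S_{\hat\nu}(c)=\|Y\|^2-c\langle1,(T+c)^{-1}1\rangle_{L_2(\nu)}$. Thus (i) follows from $T\preceq\mu$ and $1/(\mu+c_\circ)\in V$. For (ii), $K_{ii}\le\|T\|\sum_te_t(i)^2\le2(N+3)L$.

Finally $\alpha=Ur+z_{N+1}$ with $r,\mu r\in\Rat_{N+1}$, so its objective value is
$$\int(1-\mu r)^2d\nu_0+\frac2m\Big(\int\mu r^2d\nu_0\Big)^{m/2}.$$
Apply \eqref{eq:var} and the pointwise bound $(1-\mu r)^2+c\mu r^2\ge c/(\mu+c)$. The value is at least $\|Y\|^2-\sup_c\{S_{\nu_0}(c)-c^{-p}/p\}$, which is at least $\|Y\|^2$ by Lemma~\ref{lem:flat}.
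\end{proof}

\begin{proof}[Proof of Theorem \ref{th:low}]
Take $c_1,\dots,c_{N+1}$ from Lemma~\ref{lem:oracle} and let
$$B=\beta_1\,\beta_{b^{-1/2}}\prod_{j\le N+1}\beta_{\zeta(c_j)}^2 .$$
It has $2N+4$ zeros and is nonpositive on $[b^{-1/2},1]$. Fix $x\in I_\ell$, let $\tau$ be given by Lemma~\ref{lem:pert} for $\beta_{2x}B$, and put $\nu=\nu_0+\tau$. This measure is positive and has infinite support.

We check that $\tau$ annihilates $\Rat_{N+1}^2$. Since its mass is zero, $S_\tau(c)=-c\int(\mu+c)^{-1}d\tau$. If a finite shift $c$ occurs $j$ times, $S_\tau$ vanishes there to order at least $2j$. Hence $\tau$ annihilates $(\mu+c)^{-i}$ for $1\le i\le2j$. If $\infty$ occurs $j\ge0$ times, $S_\tau$ vanishes at infinity to order at least $2j+1$. Hence $\tau$ annihilates $\mu^i$ for $0\le i\le2j$. By partial fractions, these functions span $\Rat_{N+1}^2$.

Apply Lemma~\ref{lem:oracle} with $c_\circ=\zeta^{-1}(x)$. As $\beta_{2x}(x)=-1/3$ and $x\le1/4$, we have $S_\tau(c_\circ)\ge\frac\kappa2x^{2p}|B(x)|$. Lemmas \ref{lem:red} and \ref{lem:flat} and \eqref{eq:zeta} now give
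\begin{equation}\label{eq:main}
\text{error}\ \ge\ \|Y\|^2-\min J\ \ge\ x^{2p}\Big(\frac\kappa2|B(x)|-C9^{-q}\Big).
\end{equation}
Suppose that the right side is positive. Then every minimizer is nonzero and satisfies
$$0<S_{\hat\nu}(c_*)-c_*^{-p}/p\le S_\tau(c_*).$$
But $S_\tau(c)\le0$ whenever $\zeta(c)\ge2x$. So $\zeta(c_*)<2x$, and by \eqref{eq:zeta}
\begin{equation}\label{eq:norm}
\|f_*\|_\h^m=c_*^{-p}\le(6x^2)^p<1 .
\end{equation}

(a) Normalize $R=1$ and choose
\begin{equation}\label{eq:ell}
\ell=\pi\sqrt{(N+3)/p},\qquad\eps_N=16^{-p}e^{-2\pi\sqrt{p(N+3)}}.
\end{equation}
Lemma~\ref{lem:newman} with $M=N+3$ gives $x\in I_\ell$ with $x^{2p}|B(x)|\ge\eps_N$. If $q$ was chosen large enough, \eqref{eq:main} is at least $\kappa\eps_N/4$. The norm constraint holds by \eqref{eq:norm}.

(b) Suppose that $N\le N_0$ queries suffice, and take $q=\lceil\log(1/\eps)\rceil$. Rescale the normalized instances by \eqref{eq:scale}, with
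$$a=1/\|Y\|,\qquad s=(m\lambda/2)^{2/m}\|Y\|^{2/p}\le C\lambda^{2/m}q^2 .$$
The labels become $1$, the regularization parameter becomes the prescribed $\lambda$, and $K_{ii}\le C(N+3)q^4\lambda^{2/m}b$. Choose $b$ so that this last bound equals $1$. The hypothesis on $\eps$ gives $\ell=(1/m-o(1))\log(1/\lambda)$.

The ratio of the error to the penalty is invariant under scaling. By \eqref{eq:main} and \eqref{eq:norm}, the guarantee of the algorithm forces $|B(x)|\le C\eps$ for every $x\in I_\ell$. Lemma~\ref{lem:newman} then yields $\pi^2(N+2)/\ell\ge\log(1/\eps)-C$, so $N\ge(1-o(1))N_0$.
\end{proof}

\section{Randomized Algorithms}

The perturbation used above depends on the exact shifts, so it does not apply to an algorithm that draws them at random. We now use a distribution that is fixed in advance. Algorithms are assumed measurable, and no bound is imposed on $K_{ii}$.

\begin{theorem}\label{th:rand}
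Let $0<m<1$, $\lambda>0$ and $N\ge1$. For all $n\ge n_0(m,N)$ there is a distribution over instances with $y_i=1$ for all $i$, on which every randomized algorithm making $N$ queries has expected error at least $C^{-1}N^{-13}e^{-2\pi\sqrt{pN}}$.
\end{theorem}

When $|y_i|\le1$, Theorem~\ref{th:up}(a) applies with $R=\lambda^{-1/m}$. So, for bounded labels and unrestricted $n$, the number of queries needed for expected error $\eps$ is
$$(1+o(1))\,\frac{2-m}{4\pi^2m}\log^2(1/\eps),$$
with or without randomization. The proof of Theorem~\ref{th:rand} uses the following lemma, which says that one missing measurement keeps a convex function uncertain.

\begin{lemma}\label{lem:convex}
Let $G$ be a finite convex function on a space of dimension $d$, and let $\delta>0$. Suppose that $G(0)\le\delta/2$ and that $\mathcal K=\{G\le\delta\}$ is bounded, with centroid $\theta_0$. Let $\theta$ be uniform on $\mathcal K'=\theta_0+(1+1/d)(\mathcal K-\theta_0)$. Then every estimate $\hat G$ computed from $d-1$ adaptively chosen linear functionals of $\theta$ satisfies
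$$\mathbb P\Big(|\hat G-G(\theta)|\ge\frac{\delta}{8d(d+1)}\Big)\ge\frac1{12d(d+1)}.$$
\end{lemma}
\begin{proof}
Let $\gamma$ be the gauge of $\mathcal K-\theta_0$. The classical centroid inequality \cite{Ham} states that $\gamma(-w)\le d\,\gamma(w)$ for all $w$. As $0\in\mathcal K$, it gives $(1+1/d)\theta_0\in\mathcal K$. By convexity, $G(\theta_0)\le\delta-\delta/(2d+2)$.

Call $\theta$ \emph{low} if $\theta\in\mathcal K$, and \emph{high} if $\gamma(\theta-\theta_0)\ge1+1/(2d)$. Convexity along rays from $\theta_0$ gives $G\ge\delta+\delta/(4d(d+1))$ at high points.

We may replace any redundant functional by a new one. Then, by successive conditioning, $\theta$ is uniform on a chord of $\mathcal K'$ given the measurements. Parametrize this chord using a direction $w$ with $\max\{\gamma(w),\gamma(-w)\}=1$. Its length is at most $(1+1/d)(1+d)\le2(d+1)$, and $\gamma(\cdot-\theta_0)$ is $1$-Lipschitz along it. If it contains a low point, its high part therefore has length at least $1/(2d)$, and conditional probability at least $1/(4d(d+1))$.

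On the chord $\hat G$ is constant. So it misses $G$ by at least $\delta/(8d(d+1))$ at all low points or at all high points. The conditional probability of such a miss is thus at least $1/(4d(d+1))$ times that of being low. Finally, $\mathbb P(\theta\text{ is low})=(1+1/d)^{-d}>1/3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rand}]
We may assume that $N$ is large and fix the random bits of the algorithm. Normalize $\lambda=2/m$, take $\ell$ and $\eps_N$ from \eqref{eq:ell}, and put $q=N$ and $d=2N+3$.

\smallskip
\textbf{A space of perturbations.} Let $\mathcal U$ be the set of measures $\phi\nu_0$ of mass zero with $|\phi|\le1$. Given at most $d$ points of $[1,b]$, apply Lemma~\ref{lem:pert} to the Blaschke product with zeros at their images under $\zeta$, at $1$ and at $b^{-1/2}$. By Lemma~\ref{lem:newman}, we obtain $\tau\in\mathcal U$ such that $S_\tau$ vanishes at the given points and $\max_{[1,b]}|S_\tau|\ge\kappa\eps_N$.

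Let $D_e$ be the supremum of $|\det(S_{\tau_i}(t_j))_{i,j\le e}|$ over $\tau_i\in\mathcal U$ and $t_j\in[1,b]$, with $D_0=1$. Adding such a $\tau$ to a configuration makes the matrix block triangular, so $D_e\ge\kappa\eps_ND_{e-1}$ for $e\le d+1$. Choose $\tau_i=\phi_i\nu_0$ and $t_j$, for $i,j\le d+1$, with determinant at least $D_{d+1}/2$ in modulus. By Cramer's rule, the entries of the inverse matrix are at most $2/(\kappa\eps_N)$ in modulus.

Write $H_\theta=\sum_i\theta_iS_{\tau_i}$, and let $\Theta$ be the $d$-dimensional space on which $\sum_jH_\theta(t_j)=0$. For $\theta\in\Theta$ we have $\max_j|H_\theta(t_j)|\le(d+1)\max_jH_\theta(t_j)$, and hence
\begin{equation}\label{eq:coer}
\|\theta\|_1\le\frac{2(d+1)^3}{\kappa\eps_N}\max_jH_\theta(t_j).
\end{equation}

\textbf{Discretization.} Cover the support of $\nu_0$ by $O(\sqrt N)$ dyadic intervals. By Taylor expansion at their midpoints, each function $\mu/(\mu+c)$, $c>0$, is within $\frac323^{-N}$ of a piecewise polynomial of degree less than $N$.

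Richter's theorem \cite[Theorem 1.24]{Sch} states that the integrals of $M$ integrable functions under a positive measure can be reproduced by a positive measure with at most $M$ atoms. Apply it to these piecewise polynomials, to the $\phi_i$, and to the functions $\phi_i(\mu)\mu/(\mu+t_j)$. We obtain $\nu'$ with atoms $\mu_1,\dots,\mu_M$, where $M\le CN^2$, such that $|S_{\nu'}-S_{\nu_0}|\le CN^23^{-N}$ everywhere. For $\theta\in\Theta$ let
$$\nu_\theta=\Big(1+\sum_i\theta_i\phi_i\Big)\nu',\qquad G(\theta)=\sup_{c>0}\{S_{\nu_\theta}(c)-c^{-p}/p\}.$$
All the $\nu_\theta$ have the mass of $\nu_0$, and $G$ is finite and convex. By Lemma~\ref{lem:flat},
$$G(0)\le CN^23^{-N},\qquad G(\theta)\ge\max_jH_\theta(t_j)-CN^23^{-N}.$$
Take $\delta=\kappa\eps_N/(12(d+1)^3N^4)$. For large $N$ we have $G(0)\le\delta/2$, and \eqref{eq:coer} gives $\|\theta\|_1\le N^{-4}/3$ on $\mathcal K$. Thus $\|\theta\|_1\le N^{-4}$ on $\mathcal K'$. For $\theta\in\mathcal K'$, the weights $w_j(\theta)$ of $\nu_\theta$ are therefore positive and within a factor $1\pm N^{-4}$ of $w_j(0)$.

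\smallskip
\textbf{The instance.} Split $\R^n$ into orthogonal subspaces $E_1,\dots,E_M$ of dimensions at least $\lfloor n/M\rfloor$, with projections $P_j$, and put $\Lambda=\sum_j\mu_jP_j$. Draw $\theta$ uniformly from $\mathcal K'$ and independent uniform unit vectors $u_j\in E_j$. Let $g_0=\sum_j\sqrt{w_j(\theta)}\,u_j$ and $Y=\nu_0(\R)^{1/2}(1,\dots,1)$. Let $U$ be uniform among the orthogonal maps with $Ug_0=Y$, and set $A=U\Lambda U^*$. The spectral measure is $\nu_\theta$, so $\min J=\|Y\|^2-G(\theta)$.

Treat the output as query $N+1$, with shift $\infty$. The answers then determine $\hat G=\|Y\|^2-J(\text{output})$, and the error is $G(\theta)-\hat G\ge0$.

\smallskip
\textbf{What the answers reveal.} We sample $U$ gradually. Let $g_1,\dots,g_{N+1}$ be independent standard Gaussian vectors, and let $\mathcal L_t$ be the span of the list
$$\Lambda^iQ_t(\Lambda)^{-1}g_a,\qquad0\le i,a\le t .$$
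Suppose that $U$ has been fixed on $\mathcal L_{t-1}$. On the query $(c_t,v)$, let $z$ be the component of $v$ orthogonal to $U\mathcal L_{t-1}$. If $z\ne0$, let $U$ send the normalized projection of $g_t$ on $\mathcal L_{t-1}^\perp$ to $z/\|z\|$. Then continue Gram--Schmidt orthogonalization through the list for $\mathcal L_t$. Send each new unit vector to the normalized projection of a fresh Gaussian seed on the unused part of the range. After the last query, complete $U$ uniformly.

Each step pairs a unit vector determined by the past with a uniform unit vector in the unused space on the other side. Hence $U$ has the required law. Moreover $U^*v\in\mathcal L_{t-1}+\R g_t$, so the answer lies in $U\mathcal L_t$. It can be computed from the seeds and the Gram matrices of the lists.

These Gram matrices are determined by
$$\Xi=\big(\langle P_jg_a,P_jg_{a'}\rangle\big)_{j,\ (a,a')\ne(0,0)}$$
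and by the integrals of the functions in $\Rat_t^2$ against $\nu_\theta$. The spaces $\Rat_t^2$ are nested of dimension $2t+1$, and the mass of $\nu_\theta$ is known. Thus $\hat G$ is a function of the seeds, of $\Xi$, and of $2N+2=d-1$ adaptively chosen linear functionals of $\theta$. We set this function to $0$ on inputs for which the computation is undefined.

\smallskip
\textbf{Removing $\Xi$.} Given $g_1,\dots,g_{N+1}$, the array $\Xi$ is determined by the projections of the vectors $\sqrt{w_j(\theta)}\,u_j$ on subspaces of dimension $N+1$. Multiplied by $\sqrt{\dim E_j}$, such a projection converges in total variation to $\mathcal N(0,w_j(\theta)I_{N+1})$ as $n\to\infty$, by Scheff\'e's lemma. The convergence is uniform in $\theta$, which only changes the scale. By Pinsker's inequality, the laws of $\Xi$ at $\theta$ and at $0$ are therefore within total variation
$$\sqrt{M(N+1)}\,N^{-4}+o(1)\le CN^{-5/2}$$
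for $n\ge n_0(m,N)$.

If $\Xi$ were drawn from its law at $0$, independently of $\theta$, Lemma~\ref{lem:convex} would apply conditionally on $\Xi$ and the seeds. So in the actual experiment the error is at least $\delta/(8d(d+1))$ with probability at least
$$\frac1{12d(d+1)}-CN^{-5/2}\ge\frac1{24d(d+1)}.$$
The expected error is at least $C^{-1}N^{-11}\eps_N$. Rescale by \eqref{eq:scale} so that the labels equal $1$ and $\lambda$ has its prescribed value. This divides the error by $\|Y\|^2\le CN^2$.
\end{proof}

\section{Conclusion}

We determined the cost of $m$-RLSR with $m<1$ in terms of exact ridge solves. When the sample size is large enough, the optimal deterministic error is root-exponential in the number of solves and is attained by a fixed grid of KRR fits. Randomization leaves the exponent of the expected error unchanged. The bounds concern the objective value in the worst case over Gram matrices. They do not concern test error, or algorithms that read the entries of the matrix. It remains to find the cost for a particular kernel such as the Gaussian, and the cost for randomized algorithms that need only succeed with constant probability.

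\begin{thebibliography}{99}
\bibitem{MN} S. Mendelson and J. Neeman, ``Regularization in kernel learning,'' \emph{Ann. Statist.}, vol. 38, 2010.
\bibitem{SHS} I. Steinwart, D. Hush and C. Scovel, ``Optimal rates for regularized least squares regression,'' in \emph{COLT}, 2009.
\bibitem{AK} J. Audiffren and H. Kadri, ``$m$-Power regularized least squares regression,'' arXiv:1310.2451.
\bibitem{CD} Y. Carmon and J. C. Duchi, ``Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems,'' arXiv:1806.09222.
\bibitem{TD} D. Berg Thomsen and N. Doikov, ``Complexity of minimizing regularized convex quadratic functions,'' arXiv:2404.17543.
\bibitem{AG} H. Al Daas and N. I. M. Gould, ``Extended-Krylov-subspace methods for trust-region and norm-regularization subproblems,'' arXiv:2511.11135.
\bibitem{Ye} Y. Ye, ``Combining binary search and Newton's method to compute real roots for a class of real functions,'' \emph{J. Complexity}, vol. 10, 1994.
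\bibitem{BR} B. Beckermann and L. Reichel, ``Error estimates and evaluation of matrix functions via the Faber transform,'' \emph{SIAM J. Numer. Anal.}, vol. 47, 2009.
\bibitem{Sug} M. Sugihara, ``Near optimality of the sinc approximation,'' \emph{Math. Comp.}, vol. 72, 2003.
\bibitem{New} D. J. Newman, ``Rational approximation to $|x|$,'' \emph{Michigan Math. J.}, vol. 11, 1964.
\bibitem{Gan} T. Ganelius, ``Rational approximation in the complex plane and on the line,'' \emph{Ann. Acad. Sci. Fenn. Ser. A I}, vol. 2, 1976.
\bibitem{Sta} H. Stahl, ``Best uniform rational approximation of $x^\alpha$ on $[0,1]$,'' \emph{Acta Math.}, vol. 190, 2003.
\bibitem{Nem} A. S. Nemirovsky, ``Information-based complexity of linear operator equations,'' \emph{J. Complexity}, vol. 8, 1992.
\bibitem{Che} S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan, ``Query lower bounds for log-concave sampling,'' \emph{J. ACM}, vol. 71, 2024.
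\bibitem{DEM} M. Derezi\'nski, E. N. Epperly and R. A. Meyer, ``The matrix-vector complexity of $Ax=b$,'' in \emph{COLT}, 2026.
\bibitem{TOS} K. Tanaka, T. Okayama and M. Sugihara, ``An optimal approximation formula for functions with singularities,'' arXiv:1610.06844.
\bibitem{Sze} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed. AMS, 1975.
\bibitem{Ham} P. C. Hammer, ``The centroid of a convex body,'' \emph{Proc. Amer. Math. Soc.}, vol. 2, 1951.
\bibitem{Sch} K. Schm\"udgen, \emph{The Moment Problem}. Springer, 2017.
\end{thebibliography}

\appendices
\section{The Exponents $m\ge1$}

For comparison, we check that convex penalties are much cheaper. The method is Ye's combination of bisection and Newton's method \cite{Ye}, and we claim no novelty for it.

\begin{proposition}
Let $m\ge1$ and $0<\eps<1/10$. If $\|f_*\|_\h\le R$, then $C\log\log(1/\eps)$ queries suffice for an error of at most $C\eps\lambda R^m$.
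\end{proposition}
\begin{proof}
Normalize $\lambda=2/m$ and $R=1$. We may assume that $AY\neq0$, since otherwise $f_*$ and all the $f_c$ are zero. Put $c(s)=e^{(m-2)s}$ and
$$\Phi(s)=e^{-2s}\|f_{c(s)}\|_\h^2=\int\frac{\mu\,d\nu}{D_\mu(s)^2},\qquad D_\mu(s)=\mu e^s+e^{(m-1)s}.$$
Two queries give $\Phi(s)$ and $\Phi'(s)$. For $\mu>0$ we have $0<D_\mu'\le mD_\mu$ and $0\le D_\mu''\le mD_\mu'$. Hence $\Phi'<0$ and $|\Phi''|\le3m|\Phi'|$. As $J$ is convex, $f_*\ne0$ exactly when $\Phi=1$ has a root $s_*$. In that case $f_*=f_{c(s_*)}$ and $s_*=\log\|f_*\|_\h\le0$.

Suppose first that $\Phi(\log\eps)\le1$, and let $c=\eps^{m-2}$. Both $f_*$ and $f_c$ have norm at most $\eps$. The ridge optimality of $f_c$ bounds its error by $c\eps^2+2\eps^m\le3\eps$.

Otherwise $s_*\in[\log\eps,0]$, and $C\log\log(1/\eps)$ bisection steps locate it to within $1/(12m)$. From then on a Newton step turns a distance $u$ into at most $2mu^2$. So $C\log\log(1/\eps)$ further steps give $|s-s_*|\le\eps$. Finally,
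$$\Big|\frac{d}{ds}J(f_{c(s)})\Big|\le2|m-2|\big(\|f_{c(s)}\|_\h^m+c(s)\|f_{c(s)}\|_\h^2\big)\le C$$
for $|s-s_*|\le1$, so $f_{c(s)}$ has error at most $C\eps$.
\end{proof}

\end{document}
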